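# Rejection Rate, Neumann Heat Flow and Cutoff for the Gaussian Metropolis Algorithm on Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Metropolis algorithm with Gaussian proposals of size $h$ for the uniform distribution on a convex body in $\mathbb R^n$. Suppose that the expected fraction of rejected proposals is at most $\rho$ over every initial run of $k$ or more steps. We prove that the total variation distance to stationarity after $k$ steps is that of the Neumann heat flow at time $kh^2$, up to an error $20(\rho+1/k)^{1/3}$, additive in the distance and relative in the time. This holds for every dimension, body and starting point. From a point at distance $r$ from the boundary, one may take $\rho=100\,nh/r$. When the rejection rate tends to zero, the algorithm therefore inherits the cutoff of the heat flow. We show that cutoff can be lost at any fixed positive bound on the rejection rate.

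## Contents

1. Introduction
2. The algorithm, the results, and an overview
3. The kernel $Q$ on $\mathbb R^n$
4. The holding times
5. The kernel $Q$ and reflected Brownian motion
6. The total variation comparison
7. A Metropolis chain without cutoff

References

# 1 Introduction

Here is the Metropolis algorithm ([MRR⁺53]) for choosing a uniform point in a set $K\subset\mathbb R^n$. Add a small random vector to the current point. Keep the result if it lies in $K$, and otherwise do not move.

Diaconis and Lebeau ([DL09]) analyzed this chain on an interval, and drew a general picture from their analysis. For small steps, convergence should be governed by the Neumann problem on $K$, and the continuous spectrum created by the rejections should do no harm. This was confirmed for each fixed Lipschitz domain in ([DLM11]).

The algorithm is used mostly in high dimension, and there the spectral form of the picture fails. At a vertex of the cube, a Gaussian proposal is accepted with probability at most $2^{-n}$. So the essential spectrum comes within $2^{-n}$ of $1$, and it covers the Neumann eigenvalues unless the step is exponentially small.

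This paper shows that the conclusion about convergence survives, for Gaussian proposals on all convex bodies. The whole curve of distances to stationarity is close to the Neumann curve, and the error is controlled by one number, the rejection rate (theorem 2.1). That rate is small as soon as the step is small compared to $r/n$, where $r$ is the distance from the starting point to the boundary (theorem 2.2). A general cutoff theorem for the algorithm follows (corollary 2.3).

One might expect a fixed rejection rate only to slow the chain by a constant factor, as in the classical scaling limits for product measures. This is false on convex bodies. The slowdown can be random, and it can destroy the cutoff (theorem 2.4).

Section 2 states the results, reviews earlier work and outlines the proof. Section 3 studies the chain of accepted moves. Section 4 bounds the holding times, and section 5 couples the accepted moves with reflected Brownian motion. These estimates are assembled in section 6. The counterexample is in section 7.

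# 2 The algorithm, the results, and an overview

### A. The algorithm

Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\pi$ be the uniform probability on $K$. Let $\gamma_\tau$ be the centered Gaussian density with covariance $\tau I$. Fix $h>0$ and put
$$\ell_\tau=\gamma_\tau*1_K,\qquad \ell=\ell_{h^2}.$$
Thus $\ell(y)$ is the probability of accepting a proposal made from $y$. The Metropolis kernel is
$$M(y,dz)=(1-\ell(y))\,\delta_y(dz)+\gamma_{h^2}(z-y)1_K(z)\,dz. \tag{2.1}$$
Let $(X_k)$ be this chain, started at $x\in K$. Let $R_k$ be the number of rejections among its first $k$ proposals. The *rejection rate* is
$$\rho(k)=\sup_{j\ge k}\frac{\mathbb E R_j}{j}. \tag{2.2}$$

Let $S_m$ be the time of the $m$-th acceptance, with $S_0=0$, and let $Y_m=X_{S_m}$. Then $(Y_m)$ is a Markov chain with kernel and reversible law
$$Q(y,dz)=\frac{\gamma_{h^2}(z-y)1_K(z)\,dz}{\ell(y)},\qquad \nu=\frac{\ell\,\pi}{\pi(\ell)}. \tag{2.3}$$
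It is the Gaussian version of the speedy walk of ([KLS97]). Given $(Y_m)$, the holding times $S_{m+1}-S_m$ are independent and geometric, with means $1/\ell(Y_m)$.

Earlier work is of three kinds.

The first fixes the domain and lets $h\to0$. Besides ([DL09]) and ([DLM11]), see ([Mic21]) for cusps and ([BC08]) for invariance principles. The constants are sharp, but the errors depend on the domain and the dimension.

The second is uniform in the dimension, and gives mixing times up to constants or logarithms. For convex bodies, see ([KLS97]) and ([KVZ26]). There the rejections are controlled through a warm start, which is produced by annealing ([KV25]), ([KV26]). For smooth targets, see ([ALPW22]) and ([AP26]). Projected walks are compared with reflected Brownian motion in ([BEL18]) and ([Leh23]), with errors polynomial in $n$.

The third finds exact constants in high dimension for product targets ([RGG97]), including the cube ([NRY12]).

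Closest to our cutoff statement are the theorems of Salez ([Sal25]) for nonnegatively curved diffusions, and of Pedrotti and Salez ([PS25]) for the proximal sampler. In those results no time is spent on rejections.

### B. Convergence

Let $B_t$ be normally reflected Brownian motion in $K$, started at $x$ ([Tan79]). Its semigroup $P_t$ is generated by $\frac12\Delta$ with Neumann conditions. Let $\mu_1$ be the first nonzero Neumann eigenvalue of $-\Delta$. With $\|\cdot\|$ the total variation distance, put
$$d_M(k)=\|M^k(x,\cdot)-\pi\|,\qquad d_N(t)=\|P_t(x,\cdot)-\pi\|.$$
Both functions are nonincreasing. Let $t_M(\varepsilon)$ and $t_N(\varepsilon)$ be the first times at which they are at most $\varepsilon$.

**Theorem 2.1** *Let $K$ be a convex body of any dimension, $x\in K$, $h>0$ and $k\ge1$. Put $\eta=20(\rho(k)+1/k)^{1/3}$. If $\eta<1$, the chain 2.1 satisfies*
$$d_N\big((1+\eta)kh^2\big)-\eta\ \le\ d_M(k)\ \le\ d_N\big((1-\eta)kh^2\big)+\eta. \tag{2.4}$$

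**Theorem 2.2** *Suppose that $K$ contains the ball of radius $r$ about $x$, and that $\delta=nh/r\le1/100$. Then*
$$\mathbb E\,\frac1{\ell(Y_m)}\le1+100\,\delta\qquad\text{for all }m\ge0. \tag{2.5}$$
*In particular $\rho(1)\le100\,\delta$.*

The scale $r/n$ cannot be improved. On $[-1,1]^n$ with $h=\delta/n$, the stationary rejection rate tends to $1-e^{-\delta/\sqrt{2\pi}}$ as $n\to\infty$.

A sequence of processes has a *cutoff* if $t(\varepsilon)/t(1-\varepsilon)\to1$ for every $\varepsilon\in\,]0,1[$.

**Corollary 2.3** *Consider a sequence of triples $(K,x,h)$, of any dimensions. Assume that there are integers $k\to\infty$ such that*
$$\rho(k)\to0\quad\text{and}\quad kh^2=o(t_N(\varepsilon))\ \text{ for every }\varepsilon\in\,]0,1[. \tag{2.6}$$
*This holds whenever $nh/\mathrm{dist}(x,\partial K)\to0$. Then, for $0<\varepsilon'<\varepsilon<\varepsilon''<1$,*
$$(1-o(1))\,t_N(\varepsilon'')\le h^2t_M(\varepsilon)\le(1+o(1))\,t_N(\varepsilon'). \tag{2.7}$$
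*So the Metropolis chains have a cutoff if and only if the heat flows do. In particular, under the product condition $\mu_1t_N(1/2)\to\infty$, they have a cutoff at $t_N(1/2)/h^2$ steps.*

**Theorem 2.4** *For every $\varepsilon>0$ there is a sequence of triples $(K,x,h)$ with*
$$\rho(1)\le\varepsilon,\qquad t_N(1/2)/h^2\to\infty,\qquad \mu_1t_N(1/2)\to\infty,$$
*for which the heat flows have a cutoff and the Metropolis chains do not.*

The proofs use both the Gaussian form of the proposal and the uniformity of the target. They do not cover the compactly supported proposals of ([DL09]).

### C. An overview of the proof

We compare $X$ with $Y$, and $Y$ with $B$.

The main point is that $Y$ and $B$ can be coupled so that each rejection costs $O(h^2)$ in squared distance, although a step has squared length about $nh^2$. We realize a step of $Y$ as the endpoint of a martingale that stays in $K$, and drive $B$ with the same noise. Martingale embeddings of this kind are used in ([EMZ20]), and the underlying conditioned diffusion is used for the proximal sampler in ([CCSW22]). The reflection term has a good sign, as in ([Tan79]). What remains is essentially the amount by which an accepted step is shorter, in mean square, than a proposed one. Lemma 3.1 bounds this amount in terms of the acceptance probability at the *next* point, with no factor of $n$.

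After $k$ steps with few rejections, $Y$ and $B$ are thus within $o(h\sqrt k)$ of each other. Both processes forget such a displacement in $o(k)$ steps. For $Y$, this follows from a Harnack inequality of the type of ([Wan97]), proved by the shifting argument of ([AC23]). A maximal inequality then absorbs the random time change between $X$ and $Y$.

For theorem 2.2, we write the mean holding time as an integral over $\mathbb R^n$ whose part over $K$ equals $1$. The part outside $K$ is pulled back into $K$ by dilations about the starting point.

# 3 The kernel $Q$ on $\mathbb R^n$

Formula 2.3 defines $Q(y,\cdot)$ for every $y\in\mathbb R^n$. Let $b_\tau(y)\in K$ be the mean of the probability $\gamma_\tau(z-y)1_K(z)dz/\ell_\tau(y)$. Differentiation shows that $\tau\nabla b_\tau$ is its covariance matrix. Since $\ell_\tau$ is log-concave ([Pré73]),
$$b_\tau(y)=y+\tau\nabla\log\ell_\tau(y),\qquad 0\le\nabla b_\tau\le I. \tag{3.1}$$
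Write $b=b_{h^2}$. We have
$$Q(y,dz)=e^{y\cdot z/h^2-\Lambda(y)}e^{-|z|^2/2h^2}1_K(z)\,dz,\qquad\nabla\Lambda=b/h^2,\quad 0\le\nabla^2\Lambda\le h^{-2}I. \tag{3.2}$$
Define
$$w(y)=y-b(y),\qquad q(y)=nh^2-\int|z-y|^2Q(y,dz).$$
Then
$$q+|w|^2=nh^2-\operatorname{tr}\operatorname{Cov}Q(y,\cdot)\le nh^2. \tag{3.3}$$

**Lemma 3.1** *For $y\in\mathbb R^n$ and $c\in K$,*
$$q(y)+w(y)\cdot(y-c)\ge0,\qquad |b(y)-c|^2\le|y-c|^2+2q(y)+|w(y)|^2. \tag{3.4}$$
*For $y\in K$,*
$$|w(y)|^2\le2h^2\log\frac1{\ell(y)},\qquad q(y)\le4h^2\log\frac1{Q\ell(y)}. \tag{3.5}$$

*Proof.* For $s>0$ put
$$G(s)=\log\int_{c+s(K-c)}\gamma_{h^2}(z-y)\,dz=\log\int_Ks^n\gamma_{h^2}\big(c+s(z-c)-y\big)\,dz.$$
The sets $c+s(K-c)$ increase with $s$. Hence
$$0\le h^2G'(1)=nh^2-\int(z-y)\cdot(z-c)\,Q(y,dz)=q+w\cdot(y-c).$$
The second part of 3.4 follows on expanding $|y-c-w|^2$.

By Jensen's inequality, $\ell(y)e^{-\theta\cdot w}\le e^{h^2|\theta|^2/2}$ for all $\theta\in\mathbb R^n$. The choice $\theta=-w/h^2$ gives the first part of 3.5.

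Now take $c=y$. Then $G(s)=\log\ell_{h^2/s^2}(y)$ and $h^2G'(1)=q(y)$. The set $\{(s,z):z-y\in s(K-y)\}$ is convex, so $G$ is concave by Prékopa's theorem. Therefore
$$\frac{q(y)}{h^2}\le\frac{G(1)-G(2^{-1/2})}{1-2^{-1/2}}=\frac1{1-2^{-1/2}}\log\frac{\ell(y)}{\ell_{2h^2}(y)}.$$
Finally $\ell_{2h^2}=\gamma_{h^2}*\ell\ge\gamma_{h^2}*(1_K\ell)=\ell\cdot Q\ell$. $\square$

**Lemma 3.2** *For $p>1$, $k\ge1$, bounded $f\ge0$ and $y,y'\in\mathbb R^n$,*
$$\big(Q^kf(y)\big)^p\le Q^k(f^p)(y')\,\exp\Big(\frac{p\,|y-y'|^2}{2(p-1)kh^2}\Big). \tag{3.6}$$

*Proof.* Let $k=1$ and $p'=p/(p-1)$. By 3.2,
$$\int\Big(\frac{dQ(y,\cdot)}{dQ(y',\cdot)}\Big)^{p'}dQ(y',\cdot)=e^{\Lambda(p'y-(p'-1)y')-p'\Lambda(y)+(p'-1)\Lambda(y')}\le e^{p'(p'-1)|y-y'|^2/2h^2}.$$
Hölder's inequality gives 3.6.

Next, $Q(y,\cdot)$ and $Q(y',\cdot)$ can be coupled at distance at most $|y-y'|$ almost surely. We recall the argument, as in ([KMP24]). The law $Q(y,\cdot)$ is the limit law of the reflected diffusion in $K$ with drift $(y-\xi)/2h^2$. Run the diffusions for $y$ and $y'$ from one point with the same noise. By convexity,
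$$d|\xi-\xi'|^2\le h^{-2}\,|\xi-\xi'|\,\big(|y-y'|-|\xi-\xi'|\big)\,dt.$$
So $|\xi-\xi'|\le|y-y'|$ at all times, and any weak limit point is the required coupling.

We now use induction on $k$. Put $a=p|y-y'|^2/(2(p-1)h^2)$, $F=Q^{k-1}f$ and $y''=y+(y'-y)/k$. The case $k=1$ gives
$$(QF(y))^p\le e^{a/k^2}Q(F^p)(y'').$$
Couple $Q(y'',\cdot)$ and $Q(y',\cdot)$ at distance at most $(k-1)|y-y'|/k$. The induction hypothesis gives
$$Q(F^p)(y'')\le e^{a(k-1)/k^2}Q^k(f^p)(y').$$
The two exponents add up to $a/k$. $\square$

We record two consequences of the case $p=2$. First, with $a=|y-y'|/(h\sqrt k)$, the $\chi^2$ divergence between $Q^k(y,\cdot)$ and $Q^k(y',\cdot)$ is at most $e^{a^2}-1$. Thus
$$\|Q^k(y,\cdot)-Q^k(y',\cdot)\|\le\min\Big(1,\frac{|y-y'|}{h\sqrt k}\Big). \tag{3.7}$$
Second, let $u$ be the density of $Q^k(y,\cdot)$ with respect to $\nu$. Take $f=u$ in 3.6, divide by the exponential, and integrate in $y'$. This gives
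$$\int u^2\,d\nu\cdot\int e^{-|y-z|^2/kh^2}\,\nu(dz)\le1. \tag{3.8}$$
This inequality is unchanged if $\nu$ is replaced by a constant multiple.

# 4 The holding times

In this section $x=0$, and $K$ contains the ball of radius $r$ about $0$. Let $\lambda(dy)=\ell(y)1_K(y)\,dy$. For $k\ge1$, let $u_k$ be the density of $Y_k$ with respect to $\lambda$. Reversibility gives $u_{k+1}=Qu_k$, and we use this formula to extend $u_{k+1}$ to $\mathbb R^n$. Since $\ell u_{k+1}=\gamma_{h^2}*(1_Ku_k)$,
$$I_k:=\mathbb E\frac1{\ell(Y_k)}=\int_Ku_k\,dy=\int_{\mathbb R^n}\ell\,u_{k+1}\,dy. \tag{4.1}$$
This number is finite, because $\ell$ is bounded below on $K$.

**Lemma 4.1** *For $k\ge1$, $\ \mathbb E\exp(|Y_k|^2/4kh^2)\le e^{2n}$.*

*Proof.* By 3.2, $\int e^{\theta\cdot z}Q(y,dz)\le e^{\theta\cdot b(y)+h^2|\theta|^2/2}$. Average over a centered Gaussian $\theta$ of covariance $2\alpha I$. For $2\alpha h^2<1$ this gives
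$$\int e^{\alpha|z|^2}Q(y,dz)\le(1-2\alpha h^2)^{-n/2}\exp\Big(\frac{\alpha|b(y)|^2}{1-2\alpha h^2}\Big).$$
By 3.3 and 3.4, $|b(y)|^2\le|y|^2+2nh^2$. Take $\alpha_j=1/(2(k+j)h^2)$, so that $\alpha_j/(1-2\alpha_jh^2)=\alpha_{j-1}$. For $1\le j\le k$ we get
$$\mathbb Ee^{\alpha_j|Y_j|^2}\le\Big(\frac{k+j}{k+j-1}\Big)^{n/2}e^{n/k}\ \mathbb Ee^{\alpha_{j-1}|Y_{j-1}|^2}.$$
The product of the factors is $2^{n/2}e^n\le e^{2n}$. $\square$

**Lemma 4.2** *For $k\ge2$ and $0<\theta\le1/20$,*
$$\int u_k\big((1+\theta)y\big)\,\lambda(dy)\le e^{32n\theta}.$$

*Proof.* Put $t=kh^2$, $i=\lfloor k/2\rfloor$ and $j=k-i$. Then $ih^2\ge t/3$ and $jh^2\ge t/2$. Put $\beta=\theta/(1+\theta)$. Apply 3.6 to $u_k=Q^ju_i$ with $p=1+\theta$, and use
$$Q^j(u_i^{1+\theta})\le u_k^{1-\theta}\,\big(Q^j(u_i^2)\big)^\theta.$$
The result is
$$u_k((1+\theta)y)\le\big(u_k(y)e^{a|y|^2}\big)^{1-2\beta}\,\big(Q^j(u_i^2)(y)\big)^\beta\,\big(e^{-|y|^2/ih^2}\big)^\beta,$$
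where $a$ is defined by $(1-2\beta)a=\theta/t+\beta/(ih^2)$. In particular $(1-2\beta)a\le4\theta/t$ and $a\le1/(4t)$.

Integrate against $\lambda$ and use Hölder's inequality. Since $\lambda$ is invariant, the last two factors contribute at most $1$, by 3.8. By lemma 4.1 and Jensen's inequality, $\mathbb Ee^{a|Y_k|^2}\le e^{8nat}$. So the first factor contributes at most $e^{32n\theta}$. $\square$

*Proof of theorem 2.2.* For $m=0$, use $1-\ell(0)\le nh^2/r^2\le\delta^2$. It remains to bound $I_k$ for $k\ge1$.

Let $\|\cdot\|_K$ be the gauge of $K$, which is $1/r$-Lipschitz. Since $b(y)\in K$, we have $|w(y)|\ge r(\|y\|_K-1)_+$. Apply 3.4 with $c=rw/|w|$, or with $c=0$ if $w=0$. Together with 3.1 and 3.3, this gives
$$y\cdot\nabla\log\ell(y)=-\frac{y\cdot w}{h^2}\le n-\frac{r^2}{h^2}\big(\|y\|_K-1\big)_+. \tag{4.2}$$
Let $\psi(s)=(r/h)^2(s-1-\log s)$ for $s\ge1$, and $\psi(s)=0$ for $s\le1$. Put $\Psi(y)=\ell(y)e^{\psi(\|y\|_K)}$. Then 4.2 says that $\Psi(sy)\le s^n\Psi(y)$ for $s\ge1$. Also $\Psi=\ell$ on $K$. Hence, for $1\le s\le s_0:=21/20$, lemma 4.2 gives
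$$H(s):=\int_{sK}\Psi u_{k+1}\,dy\le s^{2n}\int u_{k+1}(sy)\,\lambda(dy)\le e^{34n(s-1)}.$$

Let $\Sigma\ge1$ be a random variable with $\mathbb P(\Sigma\ge s)=e^{-\psi(s)}$. For $0\le\theta\le1/20$ we have $\psi(1+\theta)\ge r^2\theta^2/3h^2$. By Fubini's theorem and the substitution $\theta=hv/r$,
$$\int_{s_0K}\ell u_{k+1}\,dy=\mathbb EH(\min(\Sigma,s_0))\le1+34\delta\int_0^\infty e^{34\delta v-v^2/3}\,dv\le1+86\delta.$$
The last step uses $34\delta v-v^2/3\le0.35-v^2/4$.

The set $s_0K$ contains the $r/20$-neighborhood of $K$. So a proposal made from $K$ leaves $s_0K$ with probability at most $400nh^2/r^2\le4\delta$. The part of 4.1 outside $s_0K$ is therefore at most $4\delta I_k$. We conclude that
$$I_k\le\frac{1+86\delta}{1-4\delta}\le1+100\delta.$$
The bound on $\rho(1)$ follows from $R_j\le S_j-j$. The proof of theorem 2.2 is complete. $\square$

# 5 The kernel $Q$ and reflected Brownian motion

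Here $x\in K$ and $h>0$ are arbitrary. Put
$$A_m=4\sum_{i<m}\log\frac1{\ell(Y_i)}+12\sum_{i<m}\log\frac1{Q\ell(Y_i)}. \tag{5.1}$$
This process is nondecreasing and predictable.

**Proposition 5.1** *The chain $Y$ and the process $B$ can be coupled so that $h^{-2}|Y_m-B_{mh^2}|^2-A_m$ is a supermartingale.*

*Proof.* It is enough to construct one step, from $Y_0=y$ and $B_0=y'$ in $K$. Let $W$ be a Brownian motion. Let $B$ solve $dB=dW-\mathbf n\,dL$, where $\mathbf n$ is an outer normal to $K$ at $B$ and $L$ is nondecreasing. On $[0,h^2[$, solve
$$d\xi_s=dW_s+\nabla\log\ell_{h^2-s}(\xi_s)\,ds,\qquad\xi_0=y.$$
By 3.1, the drift is uniformly Lipschitz on compact subintervals. By Girsanov's theorem, $\xi$ is Brownian motion conditioned to lie in $K$ at time $h^2$. So $Y_1:=\lim_{s\to h^2}\xi_s$ has law $Q(y,\cdot)$.

Let
$$Z_s=\mathbb E[Y_1\mid\mathcal F_s]=b_{h^2-s}(\xi_s).$$
This martingale takes its values in $K$, starts at $b(y)$ and ends at $Y_1$. It satisfies $dZ=\Gamma_s\,dW$ with $\Gamma_s=\nabla b_{h^2-s}(\xi_s)$, and $0\le\Gamma_s\le I$. Itô's formula gives
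$$d|Z-B|^2=2(Z-B)\cdot(\Gamma-I)\,dW+2(Z-B)\cdot\mathbf n\,dL+\operatorname{tr}(I-\Gamma)^2\,ds.$$
The second term is nonpositive, because $Z\in K$. For the third, use $(I-\Gamma)^2\le I-\Gamma^2$. By the Itô isometry and 3.3,
$$\mathbb E\int_0^{h^2}\operatorname{tr}(I-\Gamma_s^2)\,ds=nh^2-\operatorname{tr}\operatorname{Cov}Y_1=q(y)+|w(y)|^2.$$
Bound $|Z_0-B_0|^2$ by 3.4 with $c=y'$. We obtain
$$\mathbb E|Y_1-B_{h^2}|^2\le|y-y'|^2+3q(y)+2|w(y)|^2.$$
The proposition follows from 3.5. $\square$

A small rejection rate does not exclude rare, very long holding times. So we truncate. If $R_{3k}\le k$, then $S_{2k}\le3k$ and $S_{2k}-2k\le R_{3k}$. Hence in all cases $\min(S_{2k}-2k,k)\le R_{3k}$, and
$$\mathbb E\min(S_m-m,\,k)\le3k\rho(k)\qquad\text{for }m\le2k. \tag{5.2}$$

**Theorem 5.2** *Under the coupling of proposition 5.1, for $k\ge1$ and $m<2k$,*
$$\mathbb E\min\big(h^{-2}|Y_m-B_{mh^2}|^2,\ k\big)\le156\,k\,\big(\rho(k)+1/k\big). \tag{5.3}$$

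*Proof.* Write $A_m=4A'+12A''$ as in 5.1. Let $G_i=S_{i+1}-S_i-1$ be the number of rejections at $Y_i$, and let $G=G_0+\dots+G_m$. Put $\alpha=1-1/e$. The weighted arithmetic-geometric mean inequality gives
$$\mathbb E[e^{-G_i}\mid Y]=\frac{\ell(Y_i)}{\alpha+\ell(Y_i)/e}\le\ell(Y_i)^\alpha.$$
Therefore $\mathbb Ee^{\alpha A'-G}\le1$. By successive conditioning and Jensen's inequality, we also have
$$\mathbb Ee^{\alpha A''-G}\le\mathbb E\prod_{i<m}\Big(\frac{\ell(Y_{i+1})}{Q\ell(Y_i)}\Big)^\alpha\le1.$$
So $(\alpha A'-G)_+$ and $(\alpha A''-G)_+$ have mean at most $1$. Since $16/\alpha\le26$, formula 5.2 gives
$$\mathbb E\min(A_m,k)\le26\big(\mathbb E\min(G,k)+1\big)\le78\,\big(k\rho(k)+1\big).$$

Let $\tau$ be the largest $j\le m$ with $A_j\le k$. It is a stopping time, because $A$ is predictable. By optional stopping, the left side of 5.3 is at most
$$\mathbb EA_\tau+k\,\mathbb P(A_m>k)\le2\,\mathbb E\min(A_m,k).$$
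The proof of theorem 5.2 is complete. $\square$

# 6 The total variation comparison

**1. Preliminaries.** The chain $X$ satisfies Doeblin's condition, so $\mathbb ER_j/j\to1-\pi(\ell)$. Both $\pi$ and $\nu$ dominate $\ell\pi$. Hence
$$\|\nu-\pi\|\le1-\pi(\ell)\le\rho(k). \tag{6.1}$$

A convex body with its uniform measure satisfies the curvature condition $\mathrm{RCD}(0,\infty)$ of ([AGS14]). We use three standard consequences. The first is the analogue of 3.7,
$$\|P_t(y,\cdot)-P_t(y',\cdot)\|\le\min\big(1,|y-y'|/\sqrt t\,\big). \tag{6.2}$$
The second is that $P_t(x,\cdot)$ has Poincaré constant at most $t$. The third is the entropy bound $\mathrm{Ent}(\sigma P_s\mid\pi)\le W_2^2(\sigma,\pi)/2s$, for every probability $\sigma$ on $K$.

The Fourier transform of $\gamma_{h^2}$ is positive. So $M$ on $L^2(\pi)$ and $Q$ on $L^2(\nu)$ have spectrum in $[0,1]$. The next lemma is an elementary form of the maximal inequality of ([Ste61]).

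**Lemma 6.1** *Let $P$ be a reversible Markov kernel with spectrum in $[0,1]$. Let $j\ge1$, $J\ge0$, and $F=\max_{j\le i\le j+J}P^if$. Then*
$$\|F-P^jf\|_2\le\frac Jj\,\|f\|_2.$$

*Proof.* We have $0\le F-P^jf\le\sum_{i=j}^{j+J-1}|P^i(I-P)f|$, and $s^i(1-s)\le1/j$ on $[0,1]$ for $i\ge j$. $\square$

**2. A proof of theorem 2.1.** Put $\beta=(\rho(k)+1/k)^{1/3}<1/20$, $j=\lceil\beta k\rceil$ and $J=\lceil\beta^2k\rceil$. Since $\beta^2k\ge1$, we have $j\le2\beta k$ and $J\le2\beta^2k$. Let $d_Q(m)=\|Q^m(x,\cdot)-\nu\|$.

We first compare $Y$ with $B$. For $m<2k$, theorem 5.2 and the Cauchy–Schwarz inequality give
$$\mathbb E\min\Big(1,\frac{|Y_m-B_{mh^2}|}{h\sqrt j}\Big)\le\Big(\frac{156\,k\beta^3}j\Big)^{1/2}\le13\beta.$$
Apply $Q^j$ to the laws of $Y_m$ and $B_{mh^2}$. By 3.7, the resulting laws are within $13\beta$ of each other. By 6.1, the second is within $d_N(mh^2)+\beta$ of $\nu$. The same argument applies with $P_{jh^2}$ in place of $Q^j$, using 6.2. We obtain
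$$d_Q(m+j)\le d_N(mh^2)+14\beta,\qquad d_N((m+j)h^2)\le d_Q(m)+14\beta. \tag{6.3}$$

We next compare $X$ with $Y$. Let $0\le f\le1$ and $m=k-j-J$. By 5.2, the event $S_m-m>J$ has probability at most $3\beta$. Outside this event, $k-S_m\in[j,j+J]$. Let $F=\max_{j\le i\le j+J}M^if$. The strong Markov property at $S_m$ gives
$$\mathbb Ef(X_k)\le3\beta+\mathbb EF(Y_m)\le4\beta+d_Q(m)+\pi(F).$$
By lemma 6.1, $\pi(F)\le\pi(f)+2\beta$. Hence
$$d_M(k)\le d_Q(k-j-J)+6\beta. \tag{6.4}$$

In the other direction, $Y_{k+j}$ is reached from $X_k$ after $j+R_k$ further acceptances. Thus
$$\mathbb Ef(Y_{k+j})=\mathbb E\,Q^{j+R_k}f(X_k).$$
Moreover $\mathbb P(R_k>J)\le\beta$. The same argument, with lemma 6.1 applied to $Q$, gives
$$d_Q(k+j)\le d_M(k)+4\beta. \tag{6.5}$$

Combining 6.3, 6.4 and 6.5,
$$d_N\big((k+2j)h^2\big)-20\beta\le d_M(k)\le d_N\big((k-2j-J)h^2\big)+20\beta.$$
Since $2j+J\le6\beta k$ and $d_N$ is nonincreasing, the proof of theorem 2.1 is complete. $\square$

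**3. A proof of corollary 2.3.** Fix $a\in\,]0,1[$. Apply theorem 2.1 at the times $\lceil(1+a)t_N(\varepsilon')/h^2\rceil$ and $\lfloor(1-a)t_N(\varepsilon'')/h^2\rfloor$. By 2.6 and the monotonicity of $\rho$, we have $\eta\to0$ at both times. This proves 2.7, and with it the equivalence of the two cutoffs.

Suppose now that $\delta=nh/r\to0$, with $r=\mathrm{dist}(x,\partial K)$. By convexity, $\mathbb E|B_t-x|^2\le nt$. The ball of radius $ar$ about $x$ has $\pi$-measure at most $a$. So $d_N(t)\ge1-a-nt/(ar)^2$, and $t_N(\varepsilon)\ge c_\varepsilon r^2/n$. By theorem 2.2, condition 2.6 holds with $k=\lceil1/\delta\rceil$.

It remains to show that the product condition gives a cutoff for the heat flow. This is proved in ([Sal25]) and ([PS25]) for smooth potentials, and we repeat the argument of the latter. Let $\varepsilon<1/2$ and $t_0=t_N(1-\varepsilon)$. Theorem 1.6 of ([PS25]) states that two laws with Poincaré constants $C_1,C_2$, at total variation distance $d$, satisfy $W_2^2\le4(C_1+C_2)d/(1-d)$. By paragraph 1, the entropy at time $t_0+s$ is then at most
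$$H=\frac{2(t_0+1/\mu_1)}{\varepsilon s}.$$
By ([PS25], formula 2.2), which uses only the spectral gap, a further time $2(1+H)/(\varepsilon\mu_1)$ brings the distance below $\varepsilon$. Optimizing in $s$ gives, with an absolute constant $C$,
$$t_N(\varepsilon)-t_N(1-\varepsilon)\le\frac C\varepsilon\Big(\frac1{\mu_1}+\sqrt{\frac{t_N(1-\varepsilon)}{\mu_1}}\,\Big). \tag{6.6}$$
The right side is $o(t_N(1/2))$ when $\mu_1t_N(1/2)\to\infty$. $\square$

**4. An example.** Consider $n$ hard discs on an interval, the many-disc form of the problem of ([DL09]). After the discs are shrunk to points, the configuration space is $K=\{0\le y_1\le\dots\le y_n\le L\}$. The chain 2.1 moves all discs at once. Start from $x_i=iL/2n$, so that $r=L/(2\sqrt2\,n)$.

The process $B$ is the increasing rearrangement of $n$ independent reflected motions on $[0,L]$. The $\chi^2$ bound for the product gives
$$4d_N(t)^2\le\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2t/L^2}\Big)^n-1.$$
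The statistic $\sum\cos(\pi y_i/L)$ has variance at most $n$, and its mean at time $t$ is at least $cne^{-\pi^2t/2L^2}$. Together these show that $t_N(\varepsilon)\sim L^2\log n/\pi^2$. For every $h=o(L/n^2)$, the algorithm therefore has a cutoff at $L^2\log n/(\pi^2h^2)$ steps.

# 7 A Metropolis chain without cutoff

We prove theorem 2.4. In the example, one coordinate drifts toward equilibrium for a long time. Meanwhile a second coordinate diffuses, and controls the width of a thin direction in which rejections occur. Near equilibrium the second coordinate is confined, so it does not spoil the spectral gap.

**1. The bodies.** We may assume $\varepsilon\le1/2$. Put $\omega_0=400/\varepsilon$. A constant $\kappa\in\,]0,1/2]$ will be fixed below. For a large integer $T$, let $N=T^2$ and
$$D=\big\{\zeta=(s,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^N:\ |v|\le\min(s,\sqrt T),\ \ |z|\le1-s/N\big\},$$
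$$K=\big\{(\zeta,y):\ \zeta\in D,\ 0\le y\le h\,\omega(\zeta)\big\},\qquad\omega(\zeta)=\omega_0+\kappa v/\sqrt T.$$
Both sets are convex. The starting point is $\zeta=(T,0,0)$, $y=h\omega_0/2$. We let $T\to\infty$, and for each $T$ we take $h$ sufficiently small.

Under $\pi$, the density of $s$ is comparable to $\min(s,\sqrt T)(1-s/N)^N$. So $\pi$ has second moment about the origin bounded by an absolute constant. By ([KLS95]), the Poincaré constant of a convex body is at most a constant times this moment. Hence $\mu_1$ is bounded below.

**2. The reflected motions.** Consider reflected Brownian motion in either $D$ or $K$. Put
$$\sigma=N-\big((N-s)^2+|z|^2\big)^{1/2},$$
so that $s-1/N\le\sigma\le s$. The gradient of $\sigma$ is tangent to the cone $|z|=1-s/N$, and has no component along $v$ or $y$. Therefore, until $\sigma$ reaches $2T$,
$$d\sigma=dW-\frac N{2(N-\sigma)}\,dt+dL.$$
Here $W$ is a real Brownian motion, and $L$ is nondecreasing and grows only when $s=|v|\le\sqrt T$. The drift is $-1/2+O(1/T)$. Let $W^*=\sup_{t\le2T}|W_t|$, which is of order $\sqrt T$. On the event $W^*\le T/4$ we get, for $t\le2T$,
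$$T-t/2-W^*-C\ \le\ s_t\ \le\ \max(T-t/2,\sqrt T)+2W^*+C. \tag{7.1}$$

Applied to $K$, this gives $d_N(T)\to1$. So the product condition holds, and the heat flows have a cutoff by 6.6.

In $D$, the coordinate $v$ is a reflected motion on $[-\sqrt T,\sqrt T]$ until $s$ reaches $\sqrt T$. By 7.1, this does not happen before time $2T-O(W^*+\sqrt T)$. Hence, for continuous $g$,
$$\frac1T\int_0^{2T}g(\omega(\zeta_t))\,dt\ \longrightarrow\ \Theta=\int_0^2g(\omega_0+\kappa V_u)\,du\quad\text{in law}, \tag{7.2}$$
where $V$ is reflected Brownian motion on $[-1,1]$ started at $0$.

**3. The accepted moves.** Write $Y_j=(\zeta_j,y_j)$ for the accepted chain in $K$. Let $Q^D$ be the kernel 2.3 for $D$. Given $Y_j$, the law of $\zeta_{j+1}$ is $Q^D(\zeta_j,\cdot)$ reweighted by
$$\chi(\zeta')=\Phi\big(\omega(\zeta')-y_j/h\big)-\Phi(-y_j/h),$$
where $\Phi$ is the normal distribution function. The weight $\chi$ is bounded below by an absolute constant, and is $\kappa/\sqrt T$-Lipschitz. By the Brascamp–Lieb inequality ([BL76]), its variance under $Q^D(\zeta_j,\cdot)$ is at most $h^2\kappa^2/T$. So the reweighting costs at most $Ch^2\kappa^2/T$ in relative entropy.

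By convexity, the same bound holds conditionally on $\zeta_0,\dots,\zeta_j$ alone. The chain rule and Pinsker's inequality give
$$\big\|\mathrm{Law}(\zeta_0,\dots,\zeta_m)-\mathrm{Law}(m\text{ steps of }Q^D)\big\|\le C\kappa\sqrt{mh^2/T}. \tag{7.3}$$

Fix $T$ and let $h\to0$. For the chain $Q^D$, Jensen's inequality and theorem 2.2 give $h^2\mathbb EA_m\to0$ when $mh^2$ is bounded. By proposition 5.1 and optional stopping, this chain converges in probability to reflected Brownian motion in $D$, uniformly on bounded time intervals.

**4. The clock.** In this paragraph $T$ is fixed and $h\to0$. The function $\ell$ is bounded below on $K$ uniformly in $h$, by the cone condition for $D$ and the lower bound on $\chi$. We claim that
$$\sup_j\mathbb P\big(\mathrm{dist}(\zeta_j,\partial D)\le\sqrt h\big)\to0. \tag{7.4}$$
Fix $t_1>0$. For $jh^2\ge t_1$, the density of $Y_j$ is bounded in $L^2(\nu)$ by 3.8, and the $\nu$-measure of the boundary layer tends to $0$. For $jh^2\le t_1$, paragraph 3 shows that the upper limit of the probability tends to $0$ with $t_1$. This proves 7.4.

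Let $\xi_j=y_j/(h\omega(\zeta_j))\in[0,1]$. Given $Y_j$ and $\zeta_{j+1}$, the density of $\xi_{j+1}$ at $\xi'$ is proportional to $\gamma_1(\omega(\zeta_{j+1})\xi'-\omega(\zeta_j)\xi_j)$. Start from a state with $\mathrm{dist}(\zeta,\partial D)>\sqrt h$, and run a fixed number $J$ of steps. Then $\zeta$ moves by $O(h)$ in probability. So $\omega(\zeta)\xi_j$ and $\ell(Y_j)$ are approximated, uniformly in the starting state, by the accepted chain with unit steps on $[0,\omega(\zeta)]$ and its acceptance probability.

These one-dimensional chains satisfy a uniform Doeblin condition. On $[0,\omega]$, the stationary mean holding time is
$$g(\omega)=\frac1{\mathbb E(1-|Z|/\omega)_+},\qquad Z\text{ standard normal}.$$
The function $g$ is smooth, $g'<0$, and $g\le1+\varepsilon/2$ on $[\omega_0-1,\omega_0+1]$. With 7.4 we obtain
$$\lim_{J\to\infty}\ \limsup_{h\to0}\ \sup_j\ \mathbb E\,\big|Q^J(1/\ell)(Y_j)-g(\omega(\zeta_j))\big|=0. \tag{7.5}$$

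Take $J$ large. For small $h$, 7.5 gives $\mathbb E[1/\ell(Y_j)]\le1+\varepsilon$ for all $j\ge J$. For $j<J$, the same bound follows from theorem 2.2 on $[0,\omega_0]$. Thus $\rho(1)\le\varepsilon$, and $\nu\le2\pi$ by 6.1.

The variables $S_{j+J+1}-S_{j+J}-Q^J(1/\ell)(Y_j)$ are centered, have bounded variance, and are uncorrelated at lags greater than $J$. So 7.5 also gives, when $mh^2$ is bounded,
$$h^2\Big(S_m-\sum_{j<m}g(\omega(\zeta_j))\Big)\to0\quad\text{in probability}. \tag{7.6}$$

**5. Slow runs and fast runs.** Use this function $g$ in 7.2, and put $g_0=g(\omega_0)$. Then
$$\Theta=2g_0+\kappa g'(\omega_0)\int_0^2V_u\,du+O(\kappa^2).$$
The integral is symmetric and not identically zero. So there is $p>0$ such that, for every sufficiently small $\kappa$ and some $c=c(\kappa)\in\,]0,1[$,
$$\mathbb P(\Theta>2g_0+c)\ge p,\qquad\mathbb P(\Theta<2g_0-c)\ge p.$$
Fix such a $\kappa$, small enough that 7.3 is at most $p/4$ for $mh^2\le3T$. Put $\theta=c/16$, and write $[a]$ for $\lfloor aT/h^2\rfloor$. Let
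$$k_1=[2g_0],\qquad k_2=[2g_0+c/2].$$

*Slow runs.* Let $m_-=[2-2\theta]$. By 7.1, 7.2, paragraph 3 and 7.6, with probability at least $p/2$ we have both
$$S_{m_-}>k_2\qquad\text{and}\qquad s(Y_j)\ge\theta T/2\ \text{ for all }j\le m_-.$$
On this event $s(X_{k_2})\ge\theta T/2$. Since $\pi(s\ge\theta T/2)\to0$, for large $T$
$$d_M(k_2)\ge p/3. \tag{7.7}$$

*Fast runs.* Let $m_0=[2]$ and $m_+=[2+\theta]$. By the same estimates, there is a constant $C_0$ such that
$$E=\big\{S_{m_0}\le[2g_0-3c/4],\ \ |Y_{m_0}|\le C_0\sqrt T\big\}$$
has probability at least $p/2$. By 3.8, Jensen's inequality and the bound on the second moment, the law of $Y_{m_+}$ given $E$ has a density bounded in $L^2(\nu)$, independently of $T$.

By 7.6, $S_{m_+}-S_{m_0}\le[3\theta]$ with probability $1-o(1)$. When this holds together with $E$, the remaining time $k_1-S_{m_+}$ lies between $[c/3]$ and $k_1$. For a Borel set $\mathcal A\subset K$, let
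$$F=\max_{[c/3]\le i\le k_1}M^i1_{\mathcal A}.$$
Lemma 6.1 and $\nu\le2\pi$ give $\|F\|_{L^2(\nu)}\le C_1\pi(\mathcal A)^{1/2}$. By the strong Markov property at $S_{m_+}$,
$$\mathbb P(X_{k_1}\in\mathcal A)\le1-\mathbb P(E)+o(1)+\mathbb E\big[1_EF(Y_{m_+})\big]\le1-\frac p2+o(1)+C_2\,\pi(\mathcal A)^{1/2}.$$
The constants do not depend on $T$ or $\mathcal A$. Distinguish the cases where $C_2\pi(\mathcal A)^{1/2}$ is smaller or larger than $p/4$. In both cases $\mathbb P(X_{k_1}\in\mathcal A)-\pi(\mathcal A)$ is bounded away from $1$. So there is $\varepsilon_0\in\,]0,p/3[$ such that, for large $T$,
$$d_M(k_1)\le1-\varepsilon_0. \tag{7.8}$$

By 7.7 and 7.8,
$$\liminf\frac{t_M(\varepsilon_0)}{t_M(1-\varepsilon_0)}\ge1+\frac c{4g_0}>1.$$
The proof of theorem 2.4 is complete. $\square$
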